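\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage{hyperref}

\newcommand{\maxsmpo}{\textsc{max-smpo}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cI}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Up}{Up}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\tie}{tie}
\DeclareMathOperator{\free}{free}
\DeclareMathOperator{\hole}{hole}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Maximum Stable Matching with Interval Orders:\\
When Can the Ratio 1.5 Be Improved?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

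\begin{abstract}
Cs\'aji, Kir\'aly, and Yokoi showed that a maximum stable matching, and more generally a maximum matroid kernel, can be approximated within $1.5$ when preferences are interval orders. For stable marriage, they also bounded the integrality gap of the natural LP by $1.5$. We determine when these bounds can be improved for stable marriage, if each side takes its preferences from a hereditary class of interval orders. There are two obstacles, both described by explicit suborders: long ties on both sides, and free edges. If one of them is present, then the integrality gap is exactly $1.5$, and any better constant ratio is NP-hard assuming the Small Set Expansion Hypothesis. This happens already for total orders on one side and semiorders with three utility values on the other. If neither is present, then a polynomial-time algorithm attains a constant ratio below $1.5$, even against the LP optimum. In particular, $1.5$ can be beaten for locally $d$-nearly stable matchings for every fixed $d$. We also show that the improvement cannot be extended to matroids. With one total order and one order in which only consecutive elements are incomparable, beating $1.5$ by a constant requires exponentially many independence queries.
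\end{abstract}

\section{Introduction}

When the agents of a two-sided market cannot compare all their options, the algorithm of Gale and Shapley \cite{GS62} still finds a stable matching. However, stable matchings then come in different sizes, and a largest one is NP-hard to find. For preferences with ties, it can be approximated within $1.5$ \cite{McD,Pal,Kir}. Cs\'aji, Kir\'aly, and Yokoi \cite{CKY} obtained the same ratio for all interval orders, and also under matroid constraints.

Under standard complexity conjectures, $1.5$ is optimal for the class of all interval orders. Two different reasons for this are known. One reduction uses long ties on both sides \cite{DMM}, and another uses free edges, which may be matched but never block \cite{Ask}. On the other hand, some restricted kinds of ties admit better ratios \cite{LP,KPT}. These results leave open what happens in some of the models that motivate interval orders. An example is a market in which agents ignore improvements of at most $d$ positions in their lists \cite{CSS}.

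We show that for stable marriage the two known reasons are the only ones. We describe each of them by the suborders that it needs, prove that these suborders alone force the bound $1.5$, and beat $1.5$ whenever they are excluded. We then show that matroid constraints behave differently: there the ratio $1.5$ is optimal even for $d=1$, and even if one side has a total order.

\subsection{Basic definitions}

\subsubsection*{Interval orders and their parameters.}
A strict partial order $\succ$ on a finite set is an \emph{interval order} if its elements can be given intervals $[\ell(e),r(e)]$ so that $e\succ f$ if and only if $\ell(e)>r(f)$. It is a \emph{semiorder} if the intervals can be chosen with equal lengths, and a \emph{weak order} if incomparability is transitive. Let $\Up(f)=\{e:e\succ f\}$. We use three parameters:
\begin{itemize}
\item $\up(\succ)$ is the number of non-minimal elements;
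\item $\tie(\succ)$ is the largest size of an antichain of non-minimal elements;
\item $\free(\succ)$ is the maximum of $|\Up(f)\setminus\Up(g)|$ over all $f,g$ with $g\not\succ f$.
\end{itemize}
The last parameter is zero exactly for weak orders. If it is large, then some option $g$ is not preferred to $f$, and yet an agent who holds $g$ refuses many offers that it would accept when holding $f$.

A class $\cP$ of interval orders is \emph{hereditary} if it is closed under isomorphism and under deletion of elements. We write $\up(\cP)$, $\tie(\cP)$, and $\free(\cP)$ for the suprema of the parameters over $\cP$.

The \emph{$d$-near order} of a list is the semiorder in which $e\succ f$ if $e$ precedes $f$ by more than $d$ positions. It has $\tie\le d+1$ and $\free\le d$. The matchings that are stable for $d$-near orders are the \emph{locally $d$-nearly stable matchings} of \cite{CSS}.

\subsubsection*{Stable marriage and its LP.}
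An instance consists of a bipartite graph $G=(U,W;E)$, possibly with parallel edges, and an interval order $\succ_v$ on the set $\delta(v)$ of edges at each agent $v\in U\cup W$. We call the agents in $U$ men and those in $W$ women. For a matching $N$, let $N(v)$ be the edge of $N$ at $v$. An edge $e\notin N$ \emph{blocks} $N$ if each endpoint $v$ of $e$ is uncovered or has $e\succ_v N(v)$. A matching without blocking edges is \emph{stable}. We write $\maxsmpo(\cP,\cQ)$ for the problem of finding a largest stable matching when the men's orders belong to $\cP$ and the women's orders belong to $\cQ$.

Let $D_v(e)=\{f\in\delta(v):e\not\succ_v f\}$, and note that $e\in D_v(e)$. The LP relaxation studied in \cite{CKY} maximizes $|p|=p(E)$ over $p\in\mathbb R^E_{\ge0}$ subject to
\begin{align}
p(\delta(v))&\le 1 &&\forall v\in U\cup W,\label{lp1}\\
p(D_u(e)\cup D_w(e))&\ge 1 &&\forall e=(u,w)\in E.\label{lp2}
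\end{align}
The \emph{integrality gap} of a family of instances is the supremum of the LP optimum divided by the maximum size of a stable matching.

\subsubsection*{Matroid kernels.}
Let $M_i=(S,\cI_i,\succ_i)$, $i=1,2$, be matroids with partial orders on a common ground set, and let $A\in\cI_1\cap\cI_2$. An element $y\in S\setminus A$ is \emph{dominated in $M_i$} if $A+y\notin\cI_i$ and the unique circuit in $A+y$ has no element $x$ with $y\succ_i x$. The set $A$ is a \emph{kernel} if every element outside it is dominated in $M_1$ or in $M_2$ \cite{Fle,CKY}.

\subsection{Our contribution}

The two obstacles are the following conditions on a pair of classes:
\begin{description}
\item[(Tie)] $\tie(\cP)=\tie(\cQ)=\infty$;
\item[(Free)] $\up(\cP)=\free(\cQ)=\infty$, or $\free(\cP)=\up(\cQ)=\infty$.
\end{description}
Our main result is a dichotomy. Its statements on the integrality gap and its algorithm are unconditional. Its hardness statement assumes the Small Set Expansion Hypothesis (SSEH) \cite{RS}.

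\begin{theorem}\label{thm:main}
Let $\cP$ and $\cQ$ be hereditary classes of interval orders.
\begin{enumerate}[(a)]
\item If \textup{(Tie)} or \textup{(Free)} holds, then the integrality gap of $\maxsmpo(\cP,\cQ)$ is exactly $\frac32$. Assuming SSEH, the problem is NP-hard to approximate within $\frac32-\eps$ for every $\eps>0$. Both statements hold even for simple graphs.
\item Otherwise, there is an $\eps>0$ such that a stable matching within a factor $\frac32-\eps$ of the LP optimum can be found in polynomial time.
\end{enumerate}
\end{theorem}

Part (b) follows from a statement about single instances. For a positive integer $L$, call an instance \emph{$L$-tame} if every edge satisfies at least one of the following conditions:
\begin{enumerate}[(i)]
\item $\up(\succ_v)\le L$ for some endpoint $v$;
\item $\free(\succ_v)\le L$ for both endpoints $v$, and $\tie(\succ_v)\le L$ for some endpoint $v$.
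\end{enumerate}

\begin{theorem}\label{thm:tame}
Given an $L$-tame instance, one can find a stable matching within a factor $\frac32-\Omega(L^{-36})$ of the LP optimum, in time polynomial in the input size and $L$.
\end{theorem}

To deduce Theorem~\ref{thm:main}(b), suppose that neither (Tie) nor (Free) holds. If $\up(\cP)$ or $\up(\cQ)$ is finite, then all edges satisfy (i) for a fixed $L$. Otherwise $\free(\cP)$ and $\free(\cQ)$ are finite, and so is one of $\tie(\cP)$ and $\tie(\cQ)$. Then all edges satisfy (ii) for a fixed $L$.

The gain in Theorem~\ref{thm:tame} is very small, and we do not determine the optimal ratios below $1.5$. Some polynomial dependence on $L$ is necessary, because ties of length $L$ give an integrality gap of at least $\frac{3L-2}{2L-1}$ \cite{IMY}. The following consequence shows that semiorders occur on both sides of the dichotomy.

\begin{corollary}\label{cor}
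\begin{enumerate}[(a)]
\item For every fixed $d$, a maximum locally $d$-nearly stable matching can be approximated within a constant smaller than $\frac32$.
\item Suppose that the men have total orders, and that each woman assigns utilities $0,1,2$ to her edges and ignores differences of $1$. Assuming SSEH, a maximum stable matching is NP-hard to approximate within $\frac32-\eps$ for every $\eps>0$.
\end{enumerate}
\end{corollary}

In (a) the instances are $(d+1)$-tame. In (b) condition (Free) holds, as one sees by taking $f$ of utility $0$ and $g$ of utility $1$. For comparison, if the women in (b) have arbitrary weak orders, then the ratio $1+1/e$ is attainable \cite{LP}.

The algorithm of \cite{CKY} has the same ratio for marriage and for matroid kernels. Our last result shows that the improvement in Theorem~\ref{thm:tame} has no such extension. The two orders below satisfy (ii) with $L=1$.

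\begin{theorem}\label{thm:matroid}
Let $0<\eps\le\frac12$. Consider the maximum kernel problem in which $\succ_1$ is a total order, $\succ_2$ is a $1$-near order, and $M_2$ is a partition matroid with unit capacities and classes of size at most three.
\begin{enumerate}[(a)]
\item A randomized algorithm that accesses $M_1$ through an independence oracle and finds a $(\frac32-\eps)$-approximate kernel with probability at least $\frac23$ needs $2^{\Omega(\eps^2|S|)}$ queries in the worst case. This holds even if $M_1$ is laminar.
\item Assuming the Unique Games Conjecture (UGC), approximation within $\frac32-\eps$ is NP-hard when $M_1$ is a transversal matroid given by a bipartite graph.
\end{enumerate}
\end{theorem}

The proof of Theorem~\ref{thm:tame} has two parts. Section~\ref{sec:tool} applies to all interval orders. It shows that $1.5$ can be beaten unless almost every agent covered by the algorithm of \cite{CKY} sends about half a unit of LP value to uncovered agents. Section~\ref{sec:alg} uses tameness to handle this balanced case. Theorem~\ref{thm:main}(a) is proved in Section~\ref{sec:hard}, and Theorem~\ref{thm:matroid} in Section~\ref{sec:matroid}.

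\subsection{Related work}

The ratio $1.5$ for ties is due to McDermid \cite{McD}, with faster algorithms by Paluch \cite{Pal} and Z.~Kir\'aly \cite{Kir}. The formulation with three copies of each edge, from which we start, comes from Yokoi \cite{Yok} and Cs\'aji, Kir\'aly, and Yokoi \cite{CKY}. Cs\'aji \cite{Csa} extended it to further stability notions, again with ratio $1.5$.

The better ratios that we know of all concern weak orders. For one-sided ties, Iwama, Miyazaki, and Yanagisawa \cite{IMY} obtained $25/17$, and Lam and Plaxton \cite{LP} obtained $1+1/e$. If these ties are at the ends of the lists, then $5/4$ is attainable \cite{HIMY}. For ties of length at most $L$ on both sides, Koenemann, Pashkovich, and Tofigzade \cite{KPT} obtained $\frac{3L-2}{2L-1}$, building on Huang and Kavitha \cite{HK}. In these special cases their ratios are much better than ours. We borrow two ideas from this line of work: guiding the proposals by an LP solution \cite{IMY}, and giving each agent several proposals \cite{HK,KPT}. We are not aware of an earlier ratio below $1.5$ for locally $d$-nearly stable matchings for any $d\ge1$.

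The hardness under (Tie) is essentially the result of Dudycz, Manurangsi, and Marcinkowski \cite{DMM}, and the corresponding gap example is essentially that of \cite{IMY}. Our gadget for (Free) follows Askalidis et al.\ \cite{Ask}, who adapted a reduction of Hoefer and Wagner \cite{HW}. They prove hardness under UGC when the orders are built from long chains. A hereditary class need not contain long chains, so we start from a stronger gap problem. We derive it from Manurangsi's theorem on bicliques \cite{Man}, and it handles all cases at once.

The oracle bound hides a set of low rank in a uniform matroid, a method of Goemans et al.\ \cite{GHIM} and of Svitkina and Fleischer \cite{SF}. A proof of UGC has recently been announced \cite{OAI}; we keep it as an explicit assumption.

\section{Large stable matchings from unbalanced LP solutions}\label{sec:tool}

In this section the preferences are arbitrary interval orders. For each agent $v$, fix a representation by intervals $[\ell_v(e),r_v(e)]$ whose $2|\delta(v)|$ endpoints are positive and distinct. It can be computed in polynomial time. We often specify total orders by \emph{scores}, a higher score being better. We begin with two standard facts (see \cite{GS85,BRR}).

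\begin{lemma}\label{lem:add}
Let $N$ be a stable matching of an instance with total orders.
\begin{enumerate}[(a)]
\item All stable matchings cover the same agents.
\item Suppose that a new agent is added with its edges, and the old edges keep their relative order. In polynomial time we can find a stable matching of the new instance in which no agent of the opposite side is worse off than in $N$. Its set of covered agents differs from that of $N$ in at most two elements.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is the rural hospitals theorem \cite{GS85}. For (b), say that the new agent is a man, and call him active. The active man takes his best blocking edge, if he has one. If another man thereby loses his partner, then that man becomes active. Women only improve, so all blocking edges are always at the active man, and the process stops within $|E|$ steps. Apart from the new man, only the last active man or one newly covered woman changes status.
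\end{proof}

A matching is \emph{internally stable} if it has no blocking edge whose endpoints are both covered.

\begin{lemma}\label{lem:repair}
Given an internally stable matching $N$, a stable matching of size at least $|N|$ can be found in polynomial time.
\end{lemma}
\begin{proof}
At each agent $v$, give an edge $e$ the score $r_v(e)$ if $e\in N$, and $\ell_v(e)$ otherwise. The resulting total order extends $\succ_v$, and it puts $e$ above $N(v)$ only if $e\succ_vN(v)$. Hence $N$ is stable for these total orders in the subgraph induced by its covered agents. Add the other agents one by one using Lemma~\ref{lem:add}(b). The size never decreases.
\end{proof}

Let $p$ be an optimal LP solution. We call $p(F)$ the \emph{mass} of an edge set $F$. Define
\[
\sigma_v=1-p(\delta(v)),\qquad
\Phi_v(t)=1-p(\{f\in\delta(v):r_v(f)>t\}),
\]
and put $a_v(e)=\Phi_v(\ell_v(e))$ and $b_v(e)=\Phi_v(r_v(e))$. Thus $[a_v(e),b_v(e)]$ is the interval of $e$ measured in LP mass, and
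\[
a_v(e)=1-p(D_v(e))=\sigma_v+p(\{f\in\delta(v):e\succ_vf\}).
\]
We will use three properties.
\begin{description}
\item[(P1)] $a_v(e)\le b_v(e)$, and $e\succ_vf$ implies $a_v(e)\ge b_v(f)$.
\item[(P2)] For $t\ge0$, the edges $f\in\delta(v)$ with $b_v(f)\le t$ have mass at most $t$.
\item[(P3)] $a_u(e)+a_w(e)+p(D_u(e)\cap D_w(e))\le1$ for every edge $e=(u,w)$.
\end{description}
Here (P1) holds because $\Phi_v$ is nondecreasing. For (P2), consider the edge with the largest $r_v$ among those in question. Property (P3) restates \eqref{lp2}.

We next recall the algorithm of \cite{CKY}, written in terms of scores. Replace each edge $e=(u,w)$ by three parallel \emph{copies}, whose scores at $(u,w)$ are
\[
x_e:\ (r_u(e),\,0),\qquad y_e:\ (\ell_u(e),\,\ell_w(e)),\qquad z_e:\ (0,\,r_w(e)).
\]
Order the copies of score $0$ arbitrarily. Let $M^*$ be a stable matching of this instance, and let $M$ be its projection to $E$. Then $M$ is stable, since if $e$ blocked $M$, then $y_e$ would block $M^*$.

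Let $n=|M|$, let $C$ be the set of the $2n$ covered agents, and let $Z$ be the set of the other agents. No edge has both endpoints in $Z$. An edge is \emph{inner} if both endpoints are in $C$, and \emph{outer} otherwise. For $v\in C$, let $\alpha_v$ be the mass of the outer edges at $v$. The next lemma is the integrality gap argument of \cite{CKY}.

\begin{lemma}\label{lem:cky}
Every edge $e=(u,w)\in M$ satisfies $\alpha_u+\alpha_w\le1$. If $\alpha_u,\alpha_w>0$, then for $v\in\{u,w\}$ we have $e\succ_vf$ for all outer edges $f\in\delta(v)$, and hence $a_v(e)\ge\alpha_v+\sigma_v$. Moreover,
\begin{equation}\label{eq:cky}
2|p|\le 3n-\sum_{v\in C}\sigma_v .
\end{equation}
\end{lemma}
\begin{proof}
Let $f$ be an outer edge at $v\in\{u,w\}$. The copy of $f$ with score $r_v(f)$ at $v$ does not block $M^*$, so $M^*(v)$ has score at least $r_v(f)>0$ at $v$. If both $u$ and $w$ have outer edges, this forces $y_e\in M^*$ and $e\succ_vf$, and (P3) gives $\alpha_u+\alpha_w\le1$. Otherwise the last inequality is trivial. Finally, $2|p|=\sum_{v\in C}(1-\sigma_v+\alpha_v)$, which gives \eqref{eq:cky}.
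\end{proof}

Our key tool improves on \eqref{eq:cky} unless almost all $\alpha_v$ are close to $\frac12$.

\begin{theorem}\label{thm:tool}
Let $1/\kappa$ be a positive integer. If $\sum_{v\in C}(\alpha_v-\frac12)^2>5\kappa n$, then a stable matching of size at least $\frac23(1+\kappa^3/48)\,|p|$ can be found in time polynomial in the input size and $1/\kappa$.
\end{theorem}
\begin{proof}
We may assume $\sum_{v\in C}\sigma_v\le\kappa n$, since otherwise $M$ is large enough by \eqref{eq:cky}. For an inner edge $g$ at $v$, let $\beta_v(g)$ be the mass of the inner edges $f\in\delta(v)$ with $r_v(f)\le r_v(g)$. Call an inner edge $g=(u,w)$ \emph{promising} if
\[
\alpha_u+\alpha_w\le1-\kappa,\qquad \beta_u(g)\ge\kappa,\qquad\beta_w(g)\ge\kappa .
\]
Let $J$ be a maximum matching of promising edges.

\begin{claim}\label{cl:J}
$|J|>\kappa n$.
\end{claim}
\begin{proof}
Suppose not. Since $p$ is a fractional matching of a bipartite graph, the promising edges have mass at most $\kappa n$. At each $v\in C$, the inner edges $g$ with $\beta_v(g)<\kappa$ have mass less than $\kappa$. So the inner edges with $\alpha_u+\alpha_w\le1-\kappa$ have mass at most $3\kappa n$. All inner edges together have mass at most $n$. Therefore
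\begin{align*}
4\kappa n&\ge\sum_{g=(u,w)\text{ inner}}p_g(1-\alpha_u-\alpha_w)
=\sum_{v\in C}(1-\alpha_v-\sigma_v)(\tfrac12-\alpha_v)\\
&=\sum_{v\in C}(\tfrac12-\alpha_v)^2+\tfrac12\sum_{v\in C}(\tfrac12-\alpha_v)-\sum_{v\in C}\sigma_v(\tfrac12-\alpha_v).
\end{align*}
In the last line, the second sum is nonnegative by Lemma~\ref{lem:cky}, and the third is at most $\kappa n/2$. This contradicts the hypothesis.
\end{proof}

We would like to give the edges of $J$ a high score at both ends. Doing so directly could uncover many agents of $C$, so we do it on only one of many clones of each agent.

Let $K=8/\kappa$. The instance $I_0$ has $K$ \emph{clones} $v^1,\dots,v^K$ of each agent $v$. Each copy of an edge $(u,w)$ gives an edge between $u^i$ and $w^j$ for all $i,j$, with the scores of that copy. A clone of $v$ ranks its edges as $v$ ranks the copies. Among edges from the same copy, it prefers a smaller index at the other endpoint. The edges $(u^i,w^i)$ that come from $M^*$ form a stable matching of $I_0$. Indeed, an edge from a copy outside $M^*$ is refused at one endpoint by the stability of $M^*$, and an edge $(u^i,w^j)$ with $i\ne j$ from a copy in $M^*$ is refused by the endpoint of smaller index. This matching covers exactly the clones of $C$.

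Form $I_1$ from $I_0$ by adding, for each $g=(u,w)\in J$, an edge $\hat g=(u^1,w^1)$ with scores $(r_u(g),r_w(g))$. Insert these edges into the orders according to their scores, breaking ties arbitrarily. Let $M'$ be a stable matching of $I_1$.

Deleting the $|J|$ agents $u^1$ with $(u,w)\in J$ makes $I_0$ and $I_1$ identical. By Lemma~\ref{lem:add}, their sets of covered clones differ in at most $4|J|$ elements. Call $v\in C$ \emph{lost} if $M'$ covers none of its clones. Then at most $4|J|/K$ agents are lost. The stability of $M'$ also gives the following property.
\begin{itemize}
\item[$(*)$] Every copy $c$ has an endpoint $v$ such that each clone of $v$ is covered by an edge of $M'$ whose score there is at least the score of $c$ at $v$.
\end{itemize}
Otherwise each endpoint would have a violating clone, and the edge from $c$ between these two clones would block $M'$.

\begin{claim}\label{cl:charge}
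$\frac32|M'|\ge K|p|+\frac14\kappa|J|$.
\end{claim}
\begin{proof}
For a clone $v^i$ and an edge $f\in\delta(v)$, define $\pi(v^i,f)$ as follows. It is $0$ if $v^i$ is uncovered. It is $1$ if the score of $M'(v^i)$ at $v^i$ is at least $r_v(f)$, and $\frac12$ if that score is smaller. There is one \emph{exception}: if $v^1$ is covered and $f$ is inner, then always $\pi(v^1,f)=\frac12$. We estimate
\[
\Pi=\sum_{v}\sum_{i=1}^K\sum_{f\in\delta(v)}p_f\,\pi(v^i,f)
\]
in two ways.

First consider the coefficient of $p_f$, where $f=(u,w)$. If all clones of $u$ and $w$ are covered, it is at least $K$. Otherwise, by symmetry, let $w$ have an uncovered clone. By $(*)$ for $x_f$, the clones of $u$ contribute $K$ if $f$ is outer, and $K-\frac12$ if $f$ is inner. In the inner case, the clones of $w$ contribute at least $\frac12$ unless $w$ is lost. Thus
\[
\Pi\ge K|p|-\tfrac12\cdot 4|J|/K=K|p|-\tfrac14\kappa|J| .
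\]

Next, charge to each edge of $M'$ the terms of $\Pi$ that belong to its two clones. Consider an edge that comes from a copy of $e=(u,w)$, and ignore the exception for the moment. If the copy is $x_e$ or $z_e$, one score is $0$, so the charge is at most $1+\frac12$. If it is $y_e$, the charge is at most $1+\frac12(a_u(e)+a_w(e))\le\frac32$ by (P3).

Now let $g=(u,w)\in J$. If $\hat g\in M'$, then by the exception its charge is at most $1+\frac12(\alpha_u+\alpha_w)\le\frac32-\frac\kappa2$. If $\hat g\notin M'$, then for some $v\in\{u,w\}$ the clone $v^1$ is covered by an edge of score at least $r_v(g)$. This edge comes from a copy, because $J$ is a matching. The exception reduces the terms of $v^1$ by at least $\frac12\beta_v(g)\ge\frac\kappa2$. Different edges of $J$ obtain their savings at different clones, so $\Pi\le\frac32|M'|-\frac12\kappa|J|$. The two estimates give the claim.
\end{proof}

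The projection of $M'$ to $G$ is a bipartite multigraph of maximum degree at most $K$. By K\H{o}nig's edge colouring theorem, it contains a matching $N$ with $|N|\ge|M'|/K$. An edge of $M'$ that projects to $e$ has score at most $r_v(e)$ at a clone of $v$. Hence $(*)$ for $y_f$ shows that every $f\in E$ has an endpoint $v$ at which $f$ is not preferred to any projected edge. So $N$ is internally stable. By the two claims and $n\ge\frac23|p|$,
\[
\tfrac32|N|\ge|p|+\frac{\kappa|J|}{4K}\ge|p|+\frac{\kappa^3n}{32}\ge\Bigl(1+\frac{\kappa^3}{48}\Bigr)|p| .
\]
Lemma~\ref{lem:repair} completes the proof.
\end{proof}

\section{Algorithm for tame interval orders}\label{sec:alg}

We now prove Theorem~\ref{thm:tame}, keeping the notation of Section~\ref{sec:tool}. In the balanced case, twice the inner part of $p$ is close to a fractional perfect matching of $C$, and we round it to a matching $N$. Tameness allows us to move a constant fraction of the women to outer edges without creating internal blocking edges. This does not change the size, but it releases their partners. The proposals of the released men then enlarge the matching.

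\subsection{Description of the algorithm}

We use the constants
\[
\zeta=\frac1{400L},\qquad\lambda=\frac{\zeta}{36L},\qquad\eta=\frac{\lambda}{24},\qquad\mu=\frac{\eta\lambda}{1000},\qquad\kappa=\mu^3 .
\]
Note that $2\mu\le\eta\le\zeta$, that $\mu<10^{-12}$, and that $1/\kappa$ is an integer of order $L^{12}$.

Both endpoints of an edge $(u,w)\in M$ are called \emph{regular} if $\alpha_u,\alpha_w\ge\frac12-\mu$. An edge $e=(u,w)\in E$ is \emph{central} if $a_u(e),a_w(e)>\frac12-\zeta$. By (P3), a central edge satisfies
\begin{equation}\label{eq:central}
a_u(e),a_w(e)<\tfrac12+\zeta\qquad\text{and}\qquad p_e\le p(D_u(e)\cap D_w(e))<2\zeta .
\end{equation}
An agent is \emph{light} if it is regular and has at most $L$ central edges. Let $E_t$ be the set of edges $g$ such that both endpoints $v$ are regular and have $b_v(g)>\frac12+t$.

Given a matching $N\subseteq E_\mu$, let $B_t$ be the set of agents $v$ that are covered by $N$ and have $b_v(N(v))\le\frac12+t$. A light woman is \emph{spoiled} if she belongs to $B_\zeta$, or if a central edge joins her to a man in $B_\zeta$ or to her own partner in $N$.

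\begin{enumerate}
\item Compute $p$ and $M$. If $\sum_{v\in C}(\alpha_v-\frac12)^2>5\kappa n$, return the matching of Theorem~\ref{thm:tool}.

\item Exchange the names of the sides, if necessary, so that at least half of the light agents are women. Find a matching $N\subseteq E_\mu$ such that
\begin{equation}\label{eq:N}
|N|\ge(1-114\mu)n,\qquad |B_\eta\cap W|\le12\eta n,\qquad\text{at most $0.09n$ women are spoiled.}
\end{equation}

\item Let $X_0$ be the set of light women who are covered by $N$ and are not spoiled. Find $X_1\subseteq X_0$ with $|X_1|\ge|X_0|/(2L+1)$ such that no central edge joins a woman of $X_1$ to the $N$-partner of a woman of $X_1$.

\item Let $F$ be a stable matching of the subgraph formed by the outer edges $f$ at women $w\in X_1$ with $b_w(f)>\frac12-\zeta$. Let $X$ be the set of women covered by $F$, and let $R$ be the set of their partners in $N$. Obtain $N'$ from $N$ by replacing the edges at $X$ with $F$. Let $G'$ be the subgraph induced by $Z\cap W$ together with the agents covered by $N'$.

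\item At each agent $v$, give an edge $e$ the score $r_v(e)$ if $e\in N'$, or if $v\in R$ and $e$ is outer. Otherwise give it the score $\ell_v(e)$. Starting from $N'$ in $G'$, add the men of $R$ by Lemma~\ref{lem:add}(b), and call the result $N''$. Apply Lemma~\ref{lem:repair} to $N''$ and return the outcome.
\end{enumerate}

\subsection{Proof of the approximation ratio}

Assume that the algorithm does not stop in Step 1. Then at most $5\kappa n/\mu^2=5\mu n$ agents of $C$ have $\alpha_v<\frac12-\mu$, so at most $10\mu n$ agents of $C$ are not regular.

\begin{lemma}\label{lem:regular}
Let $v$ be regular and let $\mu\le t\le\frac12$.
\begin{enumerate}[(a)]
\item The inner edges at $v$ have mass between $\frac12-\mu$ and $\frac12+\mu$, and $\sigma_v\le2\mu$. Every outer edge $f$ at $v$ has $b_v(f)\le\frac12+\mu$.
\item The inner edges $g$ at $v$ with $b_v(g)\le\frac12+t$ have mass at most $2t$.
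\item If $t\ge2\mu$, the outer edges $f$ at $v$ with $b_v(f)>\frac12-t$ have mass at least $t/2$.
\end{enumerate}
Moreover, $p(E_t)\ge(\frac12-14\mu-4t)n$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:cky} at both ends of $M(v)$ and use (P3). This gives
\[
\tfrac12-\mu\le\alpha_v\le\alpha_v+\sigma_v\le a_v(M(v))\le\tfrac12+\mu .
\]
Since $v$ prefers $M(v)$ to all outer edges, (a) follows using (P1). By (P2) and (a), the mass in (b) is at most $\frac12+t-\alpha_v\le t+\mu$. By (P2), the mass in (c) is at least $\alpha_v-(\frac12-t)\ge t-\mu$.

The inner edges have total mass at least $\frac12(2n-10\mu n)(\frac12-\mu)\ge(\frac12-4\mu)n$. Those with an endpoint that is not regular have mass at most $10\mu n$. By (b), the other inner edges outside $E_t$ have mass at most $4tn$.
\end{proof}

The next lemma is the only place where tameness is used.

\begin{lemma}\label{lem:light}
There are at least $0.9n$ light agents.
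\end{lemma}
\begin{proof}
Let $E'$ be the set of edges of $E_\zeta$ with no light endpoint. Let $g\in E'$, and let $v$ be an endpoint of $g$. A minimal edge $e$ of $\succ_v$ has $a_v(e)=\sigma_v\le2\mu$, so all central edges at $v$ are non-minimal. There are more than $L$ of them. Thus $g$ violates condition (i) of tameness, and so it satisfies (ii).

We show that $g$ is central. Suppose that $a_v(g)\le\frac12-\zeta$ for an endpoint $v$. Among the edges $f\in\delta(v)$ with $b_v(f)>\frac12-\zeta$, choose the one with the smallest $r_v(f)$. Then $g\not\succ_vf$ by (P1). Let $e$ be any central edge at $v$, and let $f'$ be the edge with the largest $r_v$ among those with $e\succ_vf'$. Then $b_v(f')=a_v(e)>\frac12-\zeta$, so $r_v(f)\le r_v(f')$ and $e\succ_vf$. On the other hand, $e\not\succ_vg$, because $a_v(e)<\frac12+\zeta<b_v(g)$. Hence $|\Up(f)\setminus\Up(g)|>L$ in $\succ_v$, which contradicts (ii).

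Assign each $g\in E'$ to an endpoint $v$ with $\tie(\succ_v)\le L$. The edges assigned to $v$ are central, hence non-minimal. Each of them has $a_v(g)<\frac12+\zeta<b_v(g)$, so they form an antichain by (P1). Thus there are at most $L$ of them, and each has mass less than $2\zeta$ by \eqref{eq:central}. It follows that $p(E')\le4\zeta Ln=0.01n$.

By Lemma~\ref{lem:regular}, $p(E_\zeta\setminus E')\ge0.47n$. Every edge of this set is an inner edge at a light agent, and the inner edges at one such agent have mass at most $0.51$. The lemma follows.
\end{proof}

\begin{lemma}\label{lem:steps}
Steps 2 and 3 can be carried out in polynomial time, and $|R|\ge\lambda n$.
\end{lemma}
\begin{proof}
Let $q$ be the restriction of $p$ to $E_\mu$, divided by $\frac12+\mu$. By Lemma~\ref{lem:regular}, $q$ is a fractional matching on $C$ with $q\le2p$ and $|q|\ge(1-38\mu)n$. In polynomial time, write $q$ as a convex combination of matchings. Let $N$ be a random matching from this combination. Then $n-|N|$ is nonnegative and has expectation at most $38\mu n$. By Lemma~\ref{lem:regular}(b), each agent belongs to $B_t$ with probability at most $4t$, for $t\in\{\eta,\zeta\}$. So $|B_\eta\cap W|$ has expectation at most $4\eta n$.

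Let $w$ be a light woman. With probability at most $4\zeta(L+1)$, the set $B_\zeta$ contains $w$ or a man joined to her by a central edge. If this does not happen and $w$ is still spoiled, then some central edge $e=(u,w)$ has the same endpoints as $N(w)$, and $u,w\notin B_\zeta$. By (P1) and \eqref{eq:central}, we then have $N(w)\in D_u(e)\cap D_w(e)$. For a fixed $e$, this has probability at most $4\zeta$, again by \eqref{eq:central}. Hence $w$ is spoiled with probability at most $12\zeta L=0.03$, and the expected number of spoiled women is at most $0.03n$.

Divide each of these three nonnegative random variables by the bound on its expectation. The sum of the quotients has expectation at most $3$. So some matching in the combination satisfies \eqref{eq:N}, and we find it by inspection.

By Lemma~\ref{lem:light} and \eqref{eq:N}, $|X_0|\ge(0.45-0.09-114\mu)n\ge n/3$. Draw an arc from $w\in X_0$ to $w'\in X_0$ if a central edge joins $w$ to the $N$-partner of $w'$. There are no loops, since no woman of $X_0$ is spoiled, and all out-degrees are at most $L$. Every nonempty subgraph of the underlying graph therefore has a vertex of degree at most $2L$. We colour this graph greedily with $2L+1$ colours and take a largest colour class as $X_1$. Then $|X_1|\ge n/(9L)$.

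By Lemma~\ref{lem:regular}(c), the edges available for $F$ have mass at least $\zeta|X_1|/2$. Since $F$ is a maximal matching of these edges, $|R|=|F|\ge\zeta|X_1|/4\ge\lambda n$.
\end{proof}

\begin{lemma}\label{lem:stable}
The matching $N'$ is stable in $G'$, both for the original orders and for the scores of Step 5.
\end{lemma}
\begin{proof}
At an agent $v$ covered by $N'$, an edge $e$ has a higher score than $N'(v)$ exactly when $e\succ_vN'(v)$. So it suffices to consider the original orders. Suppose that $e=(u,w)$ blocks $N'$ in $G'$. Every agent of $C$ in $G'$ is regular and covered by $N'$, and it keeps its edge of $N$ unless it is in $X$.

Let $e$ be inner. Then $a_u(e)\ge b_u(N(u))>\frac12+\mu$. By (P3), the same cannot hold at $w$, so $w\in X$ and $a_w(e)\ge b_w(F(w))>\frac12-\zeta$. Thus $e$ is central, and $b_u(N(u))\le a_u(e)<\frac12+\zeta$. This means that $u\in B_\zeta$ and $w$ is spoiled, a contradiction.

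Let $e$ be outer, with endpoint $v\in C$. By (P1) and Lemma~\ref{lem:regular}(a), $b_v(N'(v))\le b_v(e)\le\frac12+\mu$. Hence $v\in X$ and $b_v(e)>\frac12-\zeta$. So $e$ was available in Step 4, and it blocks $F$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tame}]
Since $\kappa^3=\Theta(L^{-36})$, it suffices to show that the output has size at least $\frac23(1+\kappa^3/48)|p|$. If the algorithm stops in Step 1, this is Theorem~\ref{thm:tool}.

Otherwise, Step 5 can be carried out by Lemma~\ref{lem:stable}. Its scores extend the original orders, so $N''$ is stable in an induced subgraph of $G$, and hence internally stable in $G$. No woman is worse off in $N''$ than in $N'$. Therefore $|N''|=|N|+k$, where $k$ is the number of women of $Z$ covered by $N''$.

For $u\in R$, let $O_u$ be the set of outer edges $f\in\delta(u)$ with $b_u(f)>\frac12-\eta$. Suppose that some $f\in O_u$ leads to a woman not covered by $N''$. Then $u$ is covered by an edge $e=(u,w)\in N''$ whose score at $u$ exceeds $r_u(f)$. The edge $e$ is outer for at most $k$ men $u$.

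If $e$ is inner, then $e\succ_uf$, so $a_u(e)>\frac12-\eta$. The woman $w$ is covered by $N'$ and has changed her edge, so $e\succ_wN'(w)$. By (P1) and (P3),
\[
b_w(N'(w))\le a_w(e)<\tfrac12+\eta .
\]
If $w\in X$, then $e$ is a central edge between $X$ and $R$, which Step 3 excludes. Hence $w\in B_\eta$. By \eqref{eq:N}, this case occurs for at most $12\eta n=\lambda n/2$ men.

Consequently, for at least $\lambda n/2-k$ men $u\in R$, all edges of $O_u$ lead to the $k$ covered women of $Z$. Lemma~\ref{lem:regular}(c) and \eqref{lp1} give
\[
k\ge\frac\eta2\Bigl(\frac{\lambda n}2-k\Bigr),\qquad\text{and so}\qquad k\ge\frac{\eta\lambda n}8=125\mu n .
\]
By \eqref{eq:N} and \eqref{eq:cky}, $|N''|\ge(1+11\mu)n\ge\frac23(1+11\mu)|p|$, which is more than required.
\end{proof}

\section{Inapproximability with long ties or free edges}\label{sec:hard}

In this section we prove Theorem~\ref{thm:main}(a). Under (Free), we assume by symmetry that $\up(\cP)=\free(\cQ)=\infty$.

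\subsection{Structural observations}

We first identify suborders that the classes must contain. In an interval order, an element with the smallest right endpoint is below all non-minimal elements. Also, if $g\not\succ f$ and $\Up(f)\setminus\Up(g)$ is nonempty, then by transitivity $g$ is incomparable with $f$ and with every element of this set. Finally, among any $k^2$ elements there is a chain or an antichain of size $k$. For a hereditary class, these facts have the following consequences.
\begin{itemize}
\item If $\tie=\infty$, the class contains every order that consists of an antichain above one bottom element.
\item If $\up=\infty$, it contains all these orders, or it contains all chains.
\item If $\free=\infty$, it contains all orders of one of these two families with one isolated element added.
\end{itemize}

Let $\Gamma$ be a simple graph on $[n]=\{1,\dots,n\}$. We construct an instance $I(\Gamma)$ with men $u_i,u'_i$ and women $w_i,w'_i$ for $i\in[n]$. It has the edges $h_i=(u_i,w'_i)$ and $h'_i=(u'_i,w_i)$, and an edge $e_{ij}=(u_i,w_j)$ for every ordered pair of adjacent vertices $i,j$.
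\begin{itemize}
\item Under (Tie), the edges $e_{ij}$ at $u_i$ form an antichain above $h_i$, and the edges $e_{ji}$ at $w_i$ form an antichain above $h'_i$.
\item Under (Free), we also add the edges $g_i=(u_i,w_i)$. At $u_i$, the edge $g_i$ and the edges $e_{ij}$ are above $h_i$. They form either an antichain or a chain with $g_i$ on top. At $w_i$, the edges $e_{ji}$ form an antichain or a chain above $h'_i$, and $g_i$ is incomparable with all other edges.
\end{itemize}
In the second case, we choose on each side the alternative that its class contains in all sizes. Thus $I(\Gamma)$ is an instance of $\maxsmpo(\cP,\cQ)$ on a simple graph.

Let $\hole(\Gamma)$ be the largest $k$ for which there are two $k$-element vertex sets, not necessarily disjoint, such that no vertex of the first is adjacent to a vertex of the second.

\begin{lemma}\label{lem:gadget}
Every stable matching of $I(\Gamma)$ has size at most $n+\hole(\Gamma)$. If $\Gamma$ has an independent set $T$ and $\Gamma-T$ has a matching $P$, then $I(\Gamma)$ has a stable matching of size at least $2|T|+2|P|$.
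\end{lemma}
\begin{proof}
Suppose that a stable matching has $n-k$ edges of the form $(u_i,w_j)$. Then its size is at most $n+k$. These edges miss $k$ of the men $u_i$ and $k$ of the women $w_j$. An edge $e_{ij}$ between two missed agents would block, so $k\le\hole(\Gamma)$.

For the second statement, take $h_i$ and $h'_i$ for all $i\in T$. For each edge $ij\in P$, add $e_{ij},e_{ji}$ under (Tie), and $g_i,g_j$ under (Free). The added edges are maximal at both endpoints. So a blocking edge between covered agents must join $u_i$ to $w_j$ with $i,j\in T$. As $T$ is independent, it can only be $g_i$, but $w_i$ does not prefer $g_i$ to $h'_i$. The matching is therefore internally stable, and Lemma~\ref{lem:repair} applies.
\end{proof}

\begin{example}\label{ex:gap}
Let $\Gamma$ be the complete graph on $n\ge3$ vertices. Then $\hole(\Gamma)=1$, so all stable matchings have size at most $n+1$. Under (Free), put $\frac12$ on every $g_i$, $h_i$, and $h'_i$. Under (Tie), put $\frac1{2n-3}$ on every $e_{ij}$, and $\frac{n-2}{2n-3}$ on every $h_i$ and $h'_i$.

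In both cases \eqref{lp1} holds, with equality at all $u_i$ and $w_i$. This gives \eqref{lp2} for $h_i$, $h'_i$, and $g_i$, since each of them is minimal at one of these agents. For $e_{ij}$, the set in \eqref{lp2} contains $g_i$ and $g_j$ in the first case, and $2n-3$ edges of value $\frac1{2n-3}$ in the second. The LP values are $\frac32n$ and $\frac{3n-5}{2n-3}n$. Together with \eqref{eq:cky}, this shows that the integrality gap is exactly $\frac32$.
\end{example}

\subsection{SSEH-hardness of $(\frac32-\eps)$-approximation}

We use SSEH only through the following theorem, which we state for the complementary bipartite graph.

\begin{theorem}[Manurangsi {\cite[Lemma 9]{Man}}]\label{thm:man}
Assuming SSEH, for every $\theta>0$ it is NP-hard to distinguish the following cases for a bipartite graph $H$ with $m_0$ vertices on each side.
\begin{description}
\item[Yes:] Some two sets of at least $(\frac12-\theta)m_0$ vertices on opposite sides have no edge between them.
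\item[No:] Any two sets of at least $\theta m_0$ vertices on opposite sides have an edge between them.
\end{description}
\end{theorem}

In the yes case the two sets are unrelated, whereas Lemma~\ref{lem:gadget} needs one independent set and a matching outside it. The next lemma supplies both. Its matching uses a Kneser-type structure, as in the work of Dudycz, Lewandowski, and Marcinkowski on minimum maximal matchings \cite{DLM}.

\begin{lemma}\label{lem:gap}
Assuming SSEH, for every $\gamma>0$ it is NP-hard to distinguish the following cases for a simple graph $\Gamma$ on $n$ vertices.
\begin{description}
\item[Yes:] There are an independent set $T$ and a matching $P$ of $\Gamma-T$ with $|T|+|P|\ge(\frac34-\gamma)n$.
\item[No:] $\hole(\Gamma)\le\gamma n$.
\end{description}
\end{lemma}
\begin{proof}
We choose a large integer $t$, then a large integer $k$, and then a small $\theta>0$, all depending only on $\gamma$. Let $H$ be as in Theorem~\ref{thm:man}, where we may assume that $m_0$ is large.

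Compute a maximum matching of $H$, and let $m$ be its size. If $m\le(1-\theta)m_0$, the uncovered vertices show that $H$ is not a no instance, and we output an edgeless graph. Otherwise, index the matching edges by $[m]$. Write $i\to j$ if the left end of edge $i$ is adjacent to the right end of edge $j$. This relation is reflexive.

A \emph{block} is an element of $[m]^k$. For blocks $c,c'$, write $c\to c'$ if this holds in every coordinate. A vertex of $\Gamma$ is a pair $(A,B)$, where $A$ is a sequence of $t$ blocks and $B$ is a sequence of $t+1$ blocks. Distinct vertices $(A,B)$ and $(A',B')$ are adjacent if every block of $A$ has an arrow to some block of $B'$, and every block of $A'$ has an arrow to some block of $B$. The size $n=m^{k(2t+1)}$ is polynomial in $m_0$.

\emph{The yes case.} There are sets $S_1,S_0\subseteq[m]$ of equal size, at least $(\frac12-2\theta)m$, with no arrow from $S_1$ to $S_0$. They are disjoint by reflexivity. Call a block \emph{clean} if all its entries lie in $S_0\cup S_1$, and let its \emph{weight} be the number of entries in $S_1$. If $c\to c'$ and both are clean, then the weight of $c$ is at most that of $c'$.

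Call a vertex \emph{good} if its $2t+1$ blocks are clean and have distinct weights. Two independent random clean blocks have the same weight with probability at most $1/\sqrt k$. So the fraction of good vertices is at least
\[
\rho=1-4\theta k(2t+1)-(2t+1)^2/\sqrt k .
\]
Let $T$ consist of the good vertices whose heaviest block lies in $A$. By symmetry, these form a $\frac t{2t+1}$ fraction of the good vertices. If two of them were adjacent, the maximum weights of the four sequences would satisfy
\[
\max A\le\max B'<\max A'\le\max B<\max A .
\]
Hence $T$ is independent.

Now let $(A,B)$ be a good vertex whose heaviest block is in position $j$ of $B$. Let $A'$ be $B$ with this block removed, and let $B'$ be $A$ with this block inserted in position $j$. This defines an involution without fixed points on the good vertices outside $T$. By reflexivity, $(A,B)$ and $(A',B')$ are adjacent. We obtain a matching $P$ with $|T|+|P|\ge\frac{3t+1}{4t+2}\rho n$. This is at least $(\frac34-\gamma)n$ for suitable $t$, $k$, and $\theta$.

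\emph{The no case.} Call a relation between two finite sets \emph{$s$-dispersing} if any two subsets of density greater than $s$, one on each side, contain a related pair. The relation $\to$ on $[m]$ and its reverse are $2\theta$-dispersing, and a complete relation is $0$-dispersing.

The product of an $s_1$-dispersing and an $s_2$-dispersing relation is $(s_1+s_2)$-dispersing. Indeed, for a subset of density greater than $s_1+s_2$, the first coordinates whose fibres have density greater than $s_2$ form a set of density greater than $s_1$. Given two such subsets, we choose related first coordinates from these sets, and then related elements of the two fibres.

Consider the relation between $(A,B)$ and $(A',B')$ which requires $A_i\to B'_i$ and $A'_i\to B_i$ for all $i\in[t]$. After permuting the coordinates of the second vertex, it is a product of $kt$ copies of $\to$, $kt$ copies of its reverse, and a complete relation. So it is $4kt\theta$-dispersing. Distinct related vertices are adjacent in $\Gamma$. Any two sets of size $h$ contain disjoint subsets of size $\lfloor h/2\rfloor$, and therefore $\hole(\Gamma)\le8kt\theta n+1\le\gamma n$.
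\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The integrality gap was determined in Example~\ref{ex:gap}. By Lemmas~\ref{lem:gadget} and~\ref{lem:gap}, assuming SSEH it is NP-hard to decide whether the optimum of $I(\Gamma)$ is at least $(\frac32-2\gamma)n$ or at most $(1+\gamma)n$. The ratio of these bounds exceeds $\frac32-\eps$ when $\gamma$ is small.
\end{proof}

\section{Inapproximability with matroids}\label{sec:matroid}

We now prove Theorem~\ref{thm:matroid}. In the gadget for (Free), the woman $w_i$ needs one edge for every neighbour of $i$. With a matroid on the other side, a single element can replace all these edges.

The ground set $S$ is the union of the sets $S_g,S_e,S_h,S_{h'}$, which consist of the elements $g_i$, $e_i$, $h_i$, $h'_i$ for $i\in[n]$, respectively. The total order $\succ_1$ ranks these four sets in this order, with $S_g$ best, and ranks each set by index. The classes of $M_2$ are the triples $\{e_i,g_i,h'_i\}$ and the singletons $\{h_i\}$, each with capacity one. The order $\succ_2$ is the $1$-near order of the list
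\[
e_1,g_1,h'_1,\ e_2,g_2,h'_2,\ \dots,\ e_n,g_n,h'_n,\ h_1,\dots,h_n .
\]
The only comparison within a triple is $e_i\succ_2h'_i$. So if a common independent set $A$ meets a triple, then the other two elements are dominated in $M_2$, except that $e_i$ is not when $h'_i\in A$. In all the matroids $M_1$ below, the elements of $S_{h'}$ are coloops and $S\setminus S_{h'}$ has rank $n$.

\begin{proof}[Proof of Theorem~\ref{thm:matroid}(a)]
Let $n>2/\eps$ and $b=\lceil(1+\eps)n/2\rceil$. In the matroid $M^0$, a set $Y$ is independent if $|Y\setminus S_{h'}|\le n$. Let $T$ contain exactly one of $g_i,e_i$ for each $i$, chosen uniformly and independently. The matroid $M^T$ has the additional constraint $|Y\cap T|\le b$. Both matroids are laminar.

For $M_1=M^0$, every kernel $A$ avoids $S_{h'}$, and hence has size at most $n$. Indeed, if $h'_i\in A$, then $e_i$ must be dominated in $M_1$. So $A$ has $n$ elements that are better than $e_i$. Together with $h'_i$, these are $n+1$ elements in the $n$ triples, which is impossible.

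Now let $M_1=M^T$, and suppose that $|T\cap S_g|\le b$. Let $A$ consist of the best $b$ elements of $T$, the elements $h'_i$ of the remaining $n-b$ triples, and the best $n-b$ elements of $S_h$. This is a common independent set. It meets all triples and contains $T\cap S_g$. Outside $A$, the elements of $T$ and of $S_h$ are dominated in $M_1$, and those of $S_g$ and $S_{h'}$ are dominated in $M_2$. If $e_i\notin T$, then $g_i\in A$, so $e_i$ is also dominated in $M_2$. Thus $A$ is a kernel of size $2n-b>(\frac32-\eps)n$, and a successful run must return more than $n$ elements.

Suppose that the algorithm makes at most $q$ queries. Run it on $M^0$ and on $M^T$ with the same random bits. The queries of the first run do not depend on $T$. Such a query $Y$ has different answers in the two matroids only if $|Y\setminus S_{h'}|\le n$ and $|Y\cap T|>b$. When $|Y\setminus S_{h'}|\le n$, the number $|Y\cap T|$ is a sum of $n$ independent $\{0,1\}$-variables and has mean at most $n/2$. By Hoeffding's inequality, it exceeds $b$ with probability at most $\exp(-\eps^2n/2)$. The same bound holds for $Y=S_g$.

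Both runs succeed with probability at least $\frac13$. In that event, either $|T\cap S_g|>b$, or some query of the first run has different answers in the two matroids. Therefore $q+1\ge\frac13\exp(\eps^2n/2)$, and $|S|=4n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matroid}(b)]
Khot and Regev \cite{KR} proved that, assuming UGC, for every $\gamma>0$ it is NP-hard to decide whether the independence number $\alpha(\Gamma)$ of a graph $\Gamma$ on $[n]$ is at least $(\frac12-\gamma)n$ or at most $\gamma n$. It therefore suffices to construct $M_1$ so that a maximum kernel has size $n+\alpha(\Gamma)$.

We define a transversal matroid by saying which slots each element may use. The elements $g_i$ and $h_i$ may use slot $i$. The element $e_i$ may use slot $j$ for every neighbour $j$ of $i$. Each $h'_i$ has a slot of its own.

Let $T$ be independent in $\Gamma$, and let $A=\{g_i:i\notin T\}\cup\{h_i,h'_i:i\in T\}$. This is a common independent set of size $n+|T|$. For $i\in T$, the fundamental circuit of $e_i$ in $M_1$ consists of $e_i$ and the elements $g_j$ for the neighbours $j$ of $i$. For $i\notin T$, the fundamental circuit of $h_i$ is $\{g_i,h_i\}$. So these elements are dominated in $M_1$. All other elements outside $A$ are dominated in $M_2$, and $A$ is a kernel.

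Conversely, let $A$ be a kernel and let $X=\{i:h'_i\in A\}$, so that $|A|\le n+|X|$. For $i\in X$, the element $e_i$ is dominated in $M_1$, and hence it is spanned by $A_0=A\cap(S_g\cup S_e)$. Thus $A_1=A_0\cup\{e_i:i\in X\}$ has rank $|A_1|-|X|$. By the deficiency form of Hall's theorem, some subset $\{g_i:i\in Y_1\}\cup\{e_i:i\in Y_2\}$ of $A_1$ satisfies
\[
|Y_1\cup N_\Gamma(Y_2)|\le|Y_1|+|Y_2|-|X| ,
\]
where $N_\Gamma(Y_2)$ is the set of vertices with a neighbour in $Y_2$. The sets $Y_1$ and $Y_2$ are disjoint, since $A_1$ has at most one element in each triple. So the left side is at least $|Y_1|+|Y_2\cap N_\Gamma(Y_2)|$. It follows that the independent set $Y_2\setminus N_\Gamma(Y_2)$ has at least $|X|$ vertices, and $|A|\le n+\alpha(\Gamma)$.
\end{proof}

\end{document}
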